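# Beyond the Fisher Random Walk: Minimax Rates and a Staircase of Efficiency Bounds for Contextual Preference Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Belloni, Fang, Lu and Xu (2025) compare two language models through the average difference of their scores in a contextual Bradley–Terry–Luce model. For $\beta$-Hölder scores on $d$-dimensional contexts, their guarantee for the Fisher random walk estimator requires $\beta>d/2$. We determine how far this can be improved when $\beta\le1$ and each model is compared about $N$ times within a pool of $n=N^{\nu}$ opponents whose unknown scores are diverse. For a known context distribution, the minimax error is, up to logarithms,
$$
N^{-1/2}+(nN^2)^{-\frac{2\beta}{4\beta+d}}+(nN^3)^{-\frac{3\beta}{6\beta+2d}} .
$$
The threshold for root-$N$ inference is therefore $\beta=d/\min\{4+4\nu,\,6+3\nu\}$. It lies below the classical barrier $d/4$ and tends to zero as the pool grows. Above the threshold we find the exact optimal variance, without knowing the context distribution. It equals the semiparametric efficiency bound for $\beta>d/4$. It then jumps at $\beta=d/4,d/6,d/8,\dots$ through the successive Bhattacharyya bounds of a single comparison.

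## 1 Introduction

Large language models are often evaluated by showing two answers to an annotator and recording which one is preferred. A model's strength varies with the prompt, and prompts are represented by embeddings of high dimension. The scores may thus have little smoothness relative to the dimension. On the other hand, an evaluation platform hosts many models of different strengths. This paper asks how much the second feature compensates for the first.

In the contextual Bradley–Terry–Luce (BTL) model, item $i$ beats item $j$ at context $x$ with probability $\psi(\theta_i(x)-\theta_j(x))$, where $\psi(t)=1/(1+e^{-t})$. For two items $a,b$ and a domain $\Omega$, Zhang et al. (2025) study
$$
\mathcal Q=\mathbb E\big[\mathbb I(X\in\Omega)\{\theta_a(X)-\theta_b(X)\}\big].
$$
They debias a plug-in estimator with weights from a random walk whose transition probabilities are proportional to Fisher information. They prove that the result is asymptotically normal and semiparametric efficient. For Hölder scores, their conditions require $\beta>d/2$ and a number of comparisons per edge that grows polynomially in the number of items.

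Classical theory suggests what the best improvement should be. The target is a nonlinear functional of the win probabilities. With $N$ observations, such functionals typically have minimax rate $N^{-1/2}+N^{-4\beta/(4\beta+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). One would expect efficiency down to $\beta=d/4$ and no root-$N$ inference below it. We show that the second half of this prediction fails in a diverse pool, although each target still takes part in only about $N$ comparisons.

### 1.1 Contributions of this work

- **The minimax rate in a diverse pool.** We prove upper and lower bounds that match up to logarithms (Theorem 4). The opponents' scores are unknown and as rough as the targets' scores. The lower bound replaces all strengths $e^{\theta_i}$ by independent gamma variables. This preserves every mean win probability but changes $\mathcal Q$.

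- **A staircase of efficiency bounds.** Above the root-$N$ threshold, and for $d/(2m+2)<\beta<d/(2m)$, the optimal variance is an explicit quantity $V_m$ (Theorems 2 and 3). The Fisher random walk variance is $V_1$. In a simple example, $V_2\sim4V_1$ and $V_3\sim409V_1$.

- **Quadrature weights and a linear representation.** The optimal weights form a quadrature rule whose nodes are the target's win probabilities. The first step of the Fisher random walk is the rule of degree zero. To handle unknown opponents, we show that every power of a target's score error has an expansion that is linear in that target's own win probabilities (Theorem 1).

### 1.2 Related literature

Recent work on preference inference treats general comparison graphs without contexts (Han, Luo and Xu, 2026) and low-rank scores (Li, Simchi-Levi and Sun, 2026). Gölz, Haghtalab and Yang (2025) and Aiyer and Shao (2026) study how heterogeneous BTL preferences obscure average utility, the latter through repeated comparisons at a common context. Here contexts never repeat. We know of no earlier minimax rate for $\mathcal Q$ that reflects the size of the pool.

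For debiased inference, Jin and Syrgkanis (2025) and Gu (2026) give sharp bounds in terms of the accuracy of black-box learners. Ritov and Bickel (1990) showed that semiparametric bounds need not be attainable. Our results describe an intermediate regime, in which the root-$N$ rate survives and the efficiency bound is replaced by a larger, exact constant.

Several ingredients come from earlier work:

- The matrices in Section 3.1 are those of Bhattacharyya (1946).
- Orthogonality to higher derivatives was used by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024).
- Diverse opponents play a role like Lewbel's (2000) special regressor, except that their scores are unobserved.
- Truncated multiscale estimation of products follows Kerkyacharian and Picard (1996) and Robins et al. (2008).
- Mixing over nuisance parameters to obtain information bounds is familiar from Lindsay (1983).

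**Paper Organization.** Section 2 gives the model, and Section 3 constructs the estimator. Section 4 states the main results. Section 5 transfers them to the design of Zhang et al. (2025), and Section 6 discusses their limits. All proofs are in the Supplementary Material.

## 2 Contextual Preference Inference in a Diverse Pool

### 2.1 Contextual BTL model

The items are two targets $a,b$ and $n$ opponents $1,\dots,n$. Each unordered pair is compared an independent Poisson$(N/n)$ number of times. The comparison graph is thus Erdős–Rényi, and each item takes part in about $N$ comparisons.

Each comparison has a fresh context $X\sim\mu$ and a BTL outcome $Y$. The law $\mu$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$. The domain $\Omega$ is a fixed nonempty finite union of dyadic cubes. We take
$$
N\to\infty,\qquad \log n/\log N\to\nu\in(0,\infty),
$$
and the scores may change with $N$. Neither the data nor $\mathcal Q$ changes if a common function is added to all scores, so we impose no centering.

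We write $\sigma=\beta/d$, $\operatorname{avg}_j=n^{-1}\sum_{j=1}^n$, and $[f]_\beta=\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|^\beta$. The symbol $\tilde O$ hides powers of $\log N$. Constants $c,C$ may change between lines and never depend on $n$ or $N$.

### 2.2 Smoothness and diversity

**Assumption 1 (Smoothness).** We have $0<\beta\le1$ and $\beta<d/2$. Every score satisfies $\|\theta_i\|_\infty\le C_0$ and $[\theta_i]_\beta\le C_0$.

**Assumption 2 (Diversity).** For every sequence of contexts $x_N$, every weak limit point of the empirical distribution of $\theta_1(x_N),\dots,\theta_n(x_N)$ has infinite support.

Assumption 2 holds, for example, if any interval of length $\tau$ contains at most $C\tau n+o(n)$ of the scores, uniformly over contexts and intervals.

Our lower bounds are local. Given scores $\theta^\circ$ satisfying both assumptions, let
$$
\mathcal U(\theta^\circ)=\big\{\theta:\ \|\theta_i-\theta_i^\circ\|_\infty\le1/\log N,\ \ [\theta_i-\theta_i^\circ]_\beta\le1\ \text{ for all }i\big\}.
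$$
Every sequence drawn from these sets satisfies both assumptions with constant $C_0+1$. Our upper bounds hold along every such sequence, and hence uniformly over $\mathcal U(\theta^\circ)$. The estimators do not use $\theta^\circ$.

## 3 Quadrature Debiasing for Preference Inference

### 3.1 From the Fisher random walk to quadrature

For a score vector $t$, an item $i$ and an integer $m\ge1$, define
$$
\Gamma_m(i;t)=\Big[\operatorname{avg}_j\frac{\psi^{(s)}\psi^{(u)}}{\psi'}(t_i-t_j)\Big]_{s,u=1}^m,\qquad v_m(i;t)=\big(\Gamma_m(i;t)^{-1}\big)_{11}.
$$
The number $v_m$ is the $m$th Bhattacharyya bound for estimating $t_i$ from one comparison with a random opponent. Put
$$
V_m=\frac1N\int_\Omega\big\{v_m(a;\theta(x))+v_m(b;\theta(x))\big\}\,d\mu(x).
$$

**Proposition 1.** Fix $m$, and suppose Assumptions 1 and 2 hold. For large $N$, the eigenvalues of $\Gamma_m(i;t)$ are bounded away from zero and infinity. This holds uniformly over $i$, $x$, and vectors $t$ that differ from $\theta(x)$ by a common shift plus $o(1)$. Moreover, with $p_j=\psi(t_i-t_j)$,
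$$
v_m(i;t)=n\min\Big\{\sum_j\frac{f_j^2}{p_j(1-p_j)}:\ \sum_jf_j\,g(p_j)=\int_0^1g\ \text{ for all polynomials }g\text{ of degree}<m\Big\}.\tag{1}
$$

For $m=1$ the minimizer is $f_j\propto p_j(1-p_j)$, the first step of the Fisher random walk. The sequence $v_m$ is nondecreasing. Testing the constraint on even powers of $2p-1$ shows that it grows at least exponentially, because the $p_j$ stay away from $0$ and $1$.

For $s\le m$ we use the bounded weights
$$
w^{s,m}_{ij}=s!\sum_{u=1}^m\big(\Gamma_m(i;t)^{-1}\big)_{su}\frac{\psi^{(u)}}{\psi'}(t_i-t_j).
$$
They satisfy
$$
\operatorname{avg}_j w^{s,m}_{ij}\,\frac{\psi^{(u)}(t_i-t_j)}{u!}=\mathbb I(u=s)\quad(1\le u\le m),\qquad
\operatorname{avg}_j(w^{1,m}_{ij})^2\,\psi'(t_i-t_j)=v_m(i;t).\tag{2}
$$

### 3.2 Linear representation

Think of $t$ as a pilot estimate and $t+\delta$ as the true score vector. The mean residuals are
$$
r_{ij}=\psi(t_i-t_j+\delta_i-\delta_j)-\psi(t_i-t_j).
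$$
The weights in (2) remove powers of $\delta_i$ from the bias. They leave terms that involve the opponents' errors $\delta_j$, which we now express through residuals.

A *diagram* is a forest $F$ on vertices $0,1,\dots,v$ with at least one edge. Every component is a star with at most two edges, and isolated vertices are allowed. The root $0$ is the center of its own star. Given a bounded array $H$ and an orientation of the edges, the associated *diagram term* is
$$
T_i=\operatorname{avg}_{j_1,\dots,j_v}H(i,j_1,\dots,j_v)\prod_{(u,u')\in F}r_{j_uj_{u'}},\qquad j_0=i.\tag{3}
$$
Let $\mathbf P_{ij}\propto\psi'(t_i-t_j)$, $1\le i,j\le n$, be the Fisher random walk on the opponents, with self-loops. Let $\pi$ be its stationary law.

**Theorem 1 (Linear representation).** Fix $R\ge1$. Let $t$ be bounded, with $\Gamma_R(i;t)^{-1}$ bounded uniformly over all items $i$. Suppose $\sum_j\pi_j\delta_j=0$ and $\max_i|\delta_i|\le\epsilon\le1$. Then, for any bounded weights $w_{ij}$,
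$$
\operatorname{avg}_jw_{ij}r_{ij}=\sum_{s=1}^Rc_{is}\delta_i^s+\mathcal N_i+O(\epsilon^{R+1}),\qquad c_{is}=\operatorname{avg}_jw_{ij}\frac{\psi^{(s)}(t_i-t_j)}{s!}.\tag{4}
$$
Here $\mathcal N_i$ is a sum of boundedly many diagram terms, whose bounded arrays depend only on $t$ and $w$. Each diagram has at most $R$ edges, at most one edge at the root, and at least one edge away from the root.

Estimating a product of residuals requires several comparisons at nearly the same context. Two such comparisons of item $a$ are rare. Two that share some opponent are $n$ times more common. Theorem 1 shows that the rare kind is never needed to estimate $\mathcal N_a$.

### 3.3 The debiased estimator

**Algorithm 1.** Put $m=\lfloor d/(2\beta)\rfloor$. The tuning constants $\eta$ and $R$ are specified in Section S3.

1. Split the data at random into a main sample and a bounded number of small auxiliary samples.
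2. Partition $[0,1]^d$ into $k\asymp N^{1-\eta}$ dyadic cubes. Fit a constant pilot vector $t=t_B$ on each cube $B$.
3. For $i\in\{a,b\}$, apply (4) with $w=w^{1,m}$ to obtain
$$
\delta_i=\operatorname{avg}_jw^{1,m}_{ij}r_{ij}-\mathcal N_i-\sum_{s=m+1}^Rc_{is}\delta_i^s+O(\epsilon^{R+1}).\tag{5}
$$
Estimate the average of the right side over $B$, and call the result $\hat D_{iB}$. The first term uses the main sample. The other terms use the auxiliary samples, as described in Sections S3.2 and S3.4.
4. Output $\hat{\mathcal Q}=\sum_{B\subset\Omega}\mu(B)\{t_{aB}-t_{bB}+\hat D_{aB}-\hat D_{bB}\}$ and $\hat V_m=N^{-1}\sum_{B\subset\Omega}\mu(B)\{v_m(a;t_B)+v_m(b;t_B)\}$.

If $\mu$ is unknown, the data are first resampled as in Section S3.5.

## 4 Theoretical Properties

### 4.1 Asymptotic normality and the efficiency lower bound

**Theorem 2 (Asymptotic normality).** Suppose Assumptions 1 and 2 hold and
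$$
d/\beta<\min\{4+4\nu,\ 6+3\nu\}.\tag{6}
$$
With $m=\lfloor d/(2\beta)\rfloor$ and $\mu$ unknown, Algorithm 1 satisfies
$$
(\hat{\mathcal Q}-\mathcal Q)/\sqrt{V_m}\rightsquigarrow \mathrm N(0,1),\qquad \hat V_m/V_m\to1\ \text{ in probability}.
$$

**Theorem 3 (Efficiency lower bound).** Let $\theta^\circ$ satisfy Assumptions 1 and 2. For every integer $1\le m<d/(2\beta)$, and even if $\mu$ is known,
$$
\lim_{M\to\infty}\ \liminf_{N\to\infty}\ \inf_{\tilde{\mathcal Q}}\ \sup_{\theta\in\mathcal U(\theta^\circ)}\mathbb E_\theta\min\Big\{\frac{(\tilde{\mathcal Q}-\mathcal Q)^2}{V_m(\theta^\circ)},\,M\Big\}\ge1 .
$$

By Proposition 1, $V_m(\theta)/V_m(\theta^\circ)\to1$ uniformly on $\mathcal U(\theta^\circ)$. The two theorems therefore match, including the constant, whenever (6) holds and $d/(2\beta)$ is not an integer.

**Example.** Let $g_0,g_1,\dots$ be the orthonormal polynomials for the law of $p_J$, where $J$ is the first step of the Fisher random walk from $i$. By (1),
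$$
v_m/v_1=\sum_{s<m}\Big(\int_0^1g_s\Big)^2 .
$$
Suppose the opponents' scores are evenly spaced on $[-\log3,0]$ and both targets have score $0$. Then $p_J$ is asymptotically uniform on $[1/2,3/4]$. With $y=8p-5$, we have $g_1=\sqrt3\,y$ and $g_2=\sqrt5\,(3y^2-1)/2$. Their integrals over $p\in[0,1]$ are $-\sqrt3$ and $9\sqrt5$. Hence $V_2/V_1\to4$ and $V_3/V_1\to409$.

### 4.2 Minimax rate

Define
$$
\rho_2=(nN^2)^{-\frac{2\beta}{4\beta+d}},\qquad\rho_3=(nN^3)^{-\frac{3\beta}{6\beta+2d}},\qquad\rho=\max\{N^{-1/2},\rho_2,\rho_3\}.
$$

**Theorem 4 (Minimax rate).** Let $\mu$ be known.

(i) Under Assumptions 1 and 2, there is an estimator with error $O_P(\rho\log^CN)$.

(ii) Let $\theta^\circ$ satisfy both assumptions, with $\liminf_N\sup_{x\in\Omega}|\theta^\circ_a(x)-\theta^\circ_b(x)|>0$. Then, for some $c>0$,
$$
\liminf_{N\to\infty}\ \inf_{\tilde{\mathcal Q}}\ \sup_{\theta\in\mathcal U(\theta^\circ)}\mathbb P_\theta\big(|\tilde{\mathcal Q}-\mathcal Q|\ge c\rho\big)>0.
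$$

If (6) is strictly reversed, $\rho$ exceeds $N^{-1/2}$ by a power of $N$. Thus (6) is the threshold for root-$N$ inference, whether or not $\mu$ is known.

The term $\rho_2$ comes from noise in all scores that no single comparison can detect. The term $\rho_3$ comes from correlating the presence of this noise with fluctuations of $\theta_a$. It determines the threshold when $\nu>2$.

## 5 Applications to Designs with a Fixed Number of Repeats

Zhang et al. (2025) include each pair with probability $p$ and compare every included pair $L$ times.

**Corollary 1.** If $p=1$ and $L\asymp n^\xi$ with $\xi>0$, then Theorems 2–4 hold with $N=nL$ and $\nu=1/(1+\xi)$. The root-$N$ threshold is
$$
\frac\beta d=\frac{1+\xi}{8+4\xi}.
$$
If $L=1$ and $p\asymp n^{-\xi}$ with $0<\xi<1$, then Theorems 3 and 4(ii) hold with $N=np$.

By Theorem 5 of Zhang et al. (2025), their asymptotic variance on the complete graph is $(1+o(1))V_1$. For $p=1$ and $\xi<1$, the picture below their range $\beta>d/2$ is as follows.

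| Range of $\beta/d$ | Best possible inference |
|---|---|
| $(1/4,\ 1/2)$ | variance $V_1$, the Fisher random walk variance |
| $(1/6,\ 1/4)$ | variance $V_2$ |
| $\big(\tfrac{1+\xi}{8+4\xi},\ 1/6\big)$ | variance $V_3$ |
| $\big(0,\ \tfrac{1+\xi}{8+4\xi}\big)$ | error $(n^3L^2)^{-2\beta/(4\beta+d)}$, up to logarithms, for known $\mu$ |

## 6 Discussion

In a diverse pool, the semiparametric variance is attainable down to $\beta=d/4$, and in general no further. Root-$N$ inference survives well below that point. Comparisons that involve neither target add almost nothing to the first-order variance formula, yet their number determines how little smoothness is needed.

Several cases remain open. We treat only $\beta\le1$, and we do not settle equality in (6) or the exact variance at the jumps. Below the threshold, our upper bound uses $\mu$ and loses logarithmic factors. For sparse graphs it is proved under Poisson sampling, and sparse graphs with polynomially many repeats per edge may have a different rate. Algorithm 1 is built to establish what is attainable, and its expansion order can be too large for practical use.

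---

# Supplementary Material

## S1 Proof of Proposition 1

Define polynomials by $q_0=1$ and $q_s=\{p(1-p)q_{s-1}\}'$. Then $q_s$ has degree exactly $s$, $\psi^{(s+1)}=\psi'\,q_s(\psi)$, and $\int_0^1q_s=\mathbb I(s=0)$.

Substitute $f_j=w_jp_j(1-p_j)/n$. The right side of (1) becomes the minimum of $\operatorname{avg}_jw_j^2\psi'(t_i-t_j)$ subject to $\operatorname{avg}_jw_j\psi^{(s)}(t_i-t_j)=\mathbb I(s=1)$ for $s\le m$. This least-norm problem has value $(\Gamma_m^{-1})_{11}$.

The upper bound on the eigenvalues is immediate. Suppose the lower bound fails along some sequence of items, contexts and unit vectors. Pass to a subsequence along which three things converge: $\theta_i(x)$ to a number $z$, the unit vectors to $\alpha$, and the empirical score distributions to $G$. Then
$$
\int\psi'(z-u)\Big\{\sum_s\alpha_sq_{s-1}(\psi(z-u))\Big\}^2dG(u)=0.
$$
The polynomial in braces is nonzero, so $G$ has finite support. This contradicts Assumption 2. ∎

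## S2 Proof of Theorem 1

For $u\in\{0,1,2\}$, let $\mathcal A_u$ consist of the families $(T_i)$ that are sums of boundedly many terms (3) with root degree at most $u$. All their members are $O(\epsilon)$. There are two closure rules.

- Gluing diagrams at their roots gives $\mathcal A_u\mathcal A_{u'}\subset\mathcal A_{u+u'}$ when $u+u'\le2$.
- If $T\in\mathcal A_2$ and $H$ is bounded, then $(\operatorname{avg}_jH_{ij}T_j)_i\in\mathcal A_0$.

Taylor's formula gives bounded arrays $H^{uv}$, depending only on $t$ and $w$, such that
$$
\operatorname{avg}_jw_{ij}r_{ij}=\sum_{s=1}^Rc_{is}\delta_i^s+\sum_{\substack{u\ge0,\ v\ge1\\u+v\le R}}\delta_i^u\operatorname{avg}_jH^{uv}_{ij}\delta_j^v+O(\epsilon^{R+1}).\tag{S1}
$$

We also need to invert $I-\mathbf P$. All entries of $\mathbf P$ are of order $1/n$. Doeblin's bound shows that the rows of $\mathbf P^{u-1}-\mathbf 1\pi^\top$ have $\ell_1$ norm at most $2(1-c)^{u-1}$. Multiplying by $\mathbf P$, the entries of $\mathbf P^u-\mathbf 1\pi^\top$ are $O((1-c)^u/n)$ for $u\ge1$. Since $\pi^\top\delta=0$, the Neumann series gives a bounded array $H$ with
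$$
\delta_i=y_i+\operatorname{avg}_jH_{ij}y_j\quad(1\le i\le n),\qquad y=(I-\mathbf P)\delta.\tag{S2}
$$

We show by induction on $q$ that
$$
(\delta_i^s)_i\in\mathcal A_1+O(\epsilon^q)\quad\text{for all }1\le s\le R.\tag{S3}
$$
For $q=1$, use the empty sum. Assume (S3) for some $q\le R$. If two factors are $O(\epsilon)$ and each is represented to accuracy $O(\epsilon^q)$, their product is represented to accuracy $O(\epsilon^{q+1})$. The following statements therefore hold modulo $O(\epsilon^{q+1})$.

1. For $s\ge2$, we have $\delta^s=\delta\cdot\delta^{s-1}\in\mathcal A_2$.
2. The terms of the double sum in (S1) with $u\ge1$ lie in $\mathcal A_1\mathcal A_0$. By item 1, those with $u=0$ and $v\ge2$ lie in $\mathcal A_0$.
3. Take $w_{ij}=1/\operatorname{avg}_l\psi'(t_i-t_l)$ in (S1), with $i$ an opponent. The part that is linear in $\delta$ is $(I-\mathbf P)\delta$. Items 1 and 2 give $(I-\mathbf P)\delta\in\mathcal A_2$, and (S2) gives $\delta\in\mathcal A_2$ on the opponents.
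4. By item 3, the remaining term of the double sum, with $u=0$ and $v=1$, lies in $\mathcal A_0$.

Thus, for every bounded $w$, the double sum lies in $\mathcal A_0+\mathcal A_1\mathcal A_0+O(\epsilon^{q+1})$. The left side of (S1) lies in $\mathcal A_1$. Taking $w=w^{s,R}$ and using (2) proves (S3) for $q+1$.

At $q=R$, this representation of the double sum is the required $\mathcal N_i$. Each of its diagrams has root degree at most one and has an edge away from the root. Diagrams with more than $R$ edges are $O(\epsilon^{R+1})$ and can be dropped. ∎

## S3 Proofs of Theorem 2 and Theorem 4(i)

We take $\mu$ as known until Section S3.5. Note that $m=\lfloor1/(2\sigma)\rfloor$ satisfies $(m+1)\sigma>1/2$. Choose $\eta\in(0,\nu)$ so small that
$$
\eta/3\le(1-\eta)\sigma,\qquad(1-\eta)(m+1)\sigma>1/2.
$$
Put $\epsilon=N^{-\eta/3}$, and fix $R\ge m$ with $\epsilon^{R+1}\le1/N$. Then $k^{-\sigma}\lesssim\epsilon$ and $1/n\lesssim\epsilon^2$.

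Random thinning splits the data into independent samples from the same model. The main sample has intensity $N''=N(1-1/\log N)$. Each auxiliary sample has intensity $N'\asymp N/\log N$. We write $\mu_B=\mu(\cdot\mid B)$, and $\mathbb E_B$ for integration against $\mu_B$.

### S3.1 The pilot

Let $\Phi_i(t)=\operatorname{avg}_j\psi(t_i-t_j)$. In one auxiliary sample, let $\hat\Phi_{iB}$ be the fraction of its comparisons with opponents in $B$ that item $i$ wins. The expected number of these comparisons is of order $N^\eta/\log N$. By Chernoff's bound and Assumption 1, with probability tending to one,
$$
|\hat\Phi_{iB}-\Phi_i(\theta(x))|\le C\epsilon\quad\text{for all }i,\ B\text{ and }x\in B.
$$
Let $t=t_B$ minimize $\max_i|\hat\Phi_{iB}-\Phi_i(t)|$ over $[-C_0,C_0]^{n+2}$. Then $|\Phi_i(\theta(x))-\Phi_i(t)|\le2C\epsilon$.

Put $y=\theta(x)-t$. At an index $i$ maximizing $y_i$, the mean value theorem gives
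$$
\Phi_i(\theta(x))-\Phi_i(t)\ge c\,(y_i-\operatorname{avg}_jy_j).
$$
The reverse inequality holds at a minimizing index. Hence $\max y-\min y=O(\epsilon)$. Define
$$
\delta_i(x)=\theta_i(x)-t_i-\sum_j\pi_j\{\theta_j(x)-t_j\}.
$$
On $B$, the functions $\delta_i$ and $r_{ij}$ are $O(\epsilon)$ and have bounded Hölder seminorm. By Proposition 1, Theorem 1 applies at every $x\in B$, with arrays that do not depend on $x$. Also,
$$
\mathcal Q=\sum_{B\subset\Omega}\mu(B)\{t_{aB}-t_{bB}+\mathbb E_B\delta_a-\mathbb E_B\delta_b\}.\tag{S4}
$$
We condition on such a pilot from now on. Statistics computed in different cubes are then independent.

### S3.2 Estimating a diagram term

**Lemma S1.** Let $1\le K\le(nN^3)^{3/2}$, and put
$$
\omega=\epsilon^2+\frac{K^{1/2}}{nN}+\frac{K^{2/3}}{nN^2}.
$$
Let $T$ be a term (3) rooted at $a$ or $b$, with at most $R$ edges and root degree at most one. The comparisons in $B$ from $R$ auxiliary samples give an estimator of $\mathbb E_BT$ with bias $\tilde O(K^{-\sigma})$ and variance $\tilde O((1+\omega)k/N)$. If the diagram has an edge away from the root, the variance is $\tilde O(\omega k/N)$.

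*Proof.* Let $E_\ell$ be conditional expectation under $\mu_B$ given the partition of $B$ into $2^{\ell d}$ dyadic subcubes. Put $\Delta_0=E_0$, $\Delta_\ell=E_\ell-E_{\ell-1}$ and $k_\ell=k2^{\ell d}$. These operators have symmetric kernels with
$$
|\Delta_\ell(x,y)|\le C2^{\ell d},\qquad\int|\Delta_\ell(x,y)|\,d\mu_B(y)\le2.\tag{S5}
$$
We have $\|\Delta_\ell r_{ij}\|_\infty\lesssim\epsilon$ for all $\ell$, and $\|\Delta_\ell r_{ij}\|_\infty\lesssim k_\ell^{-\sigma}$ for $\ell\ge1$.

*Truncation.* Expand the residual on each edge $e$ as $\sum_{\ell_e}\Delta_{\ell_e}r$. If the largest level is positive and is attained only once, the product integrates to zero. Discard those multi-indices. Among the others, keep the ones with
$$
\prod_{e:\ \ell_e\ge1}k_{\ell_e}\le K.
$$
The number of multi-indices for which this product is at most $2^uK$ is $O((u+\log N)^R)$. Hence $\tilde O(1)$ multi-indices are kept, and the omitted ones contribute $\tilde O(K^{-\sigma})$ in total.

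*Unbiased estimation of the kept terms.* Orient every comparison by a fair coin. The expected number of comparisons in $B$ per ordered pair and auxiliary sample is $\lambda=N'\mu(B)/(2n)$. Let $\hat r_{ij}$ be the signed measure that puts mass $\lambda^{-1}\{Y-\psi(t_i-t_j)\}$ at the context of each comparison oriented $(i,j)$. Set $\hat r_{ii}=0$.

These measures are independent across ordered pairs. The integral $\int f\,d\hat r_{ij}$ has mean $\mathbb E_B(fr_{ij})$ and variance at most $\lambda^{-1}\mathbb E_Bf^2$. In each kept term, replace $\Delta_{\ell_e}r(x)$ by $\int\Delta_{\ell_e}(x,y)\,d\hat r(y)$, using a different auxiliary sample for each edge. The result is unbiased for that term.

*Variance.* Write each $\hat r$ as its mean plus noise, and expand the product. Consider the part in which exactly the edges of a nonempty set $S$ carry noise. Let $c(S)$ be the number of components of the edge set $S$ that avoid the root. Then $S$ touches $v(S)=|S|+c(S)$ non-root vertices.

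Different labelings of these vertices give uncorrelated summands. For one labeling, the noise measures are integrated against a function of $y=(y_e)_{e\in S}$ that is bounded by
$$
Cn^{-v(S)}\epsilon^{|F|-|S|}\,I(y),\qquad I(y)=\int\prod_{e\in S}|\Delta_{\ell_e}(x,y_e)|\,d\mu_B(x),
$$
where $|F|$ is the number of edges. Let $e^*$ have the highest level in $S$. By (S5),
$$
\int I\,d\mu_B^{\otimes S}\le2^{|S|},\qquad \sup I\lesssim\prod_{e\in S\setminus e^*}2^{\ell_ed}.
$$
Summing over the $n^{v(S)}$ labelings bounds the variance of this part by
$$
C\lambda^{-|S|}n^{-v(S)}\epsilon^{2(|F|-|S|)}\prod_{e\in S\setminus e^*}2^{\ell_ed}
=\tilde O\Big(\frac kN\Big)\cdot n^{-c(S)}\,\epsilon^{2(|F|-|S|)}\prod_{e\in S\setminus e^*}\frac{k_{\ell_e}}N.
$$
Call the factor after the dot $\omega_S$. Let $s$ be the number of edges in $S$ with $k_{\ell_e}>N$.

Suppose $s\le1$. Then the last product is at most one. Either $c(S)\ge1$ and $\omega_S\le1/n\lesssim\epsilon^2$, or $S$ is the root edge alone. In the second case $\omega_S\le1$, and $\omega_S\le\epsilon^2$ if the diagram has another edge.

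Suppose $s\ge2$. By the truncation rule, the last product is at most $K^{1-1/s}/N^{s-1}$. At least $s-1$ edges of $S$ avoid the root, and a component has at most two edges. Hence $c(S)\ge\lceil(s-1)/2\rceil$. For $s=2$ this gives $\omega_S\le K^{1/2}/(nN)$. For $s\ge3$ it gives
$$
\omega_S\le\frac{K^{1-1/s}}{(\sqrt nN)^{s-1}}\le\frac{K^{2/3}}{nN^2}.
$$
The last step holds because $K\le(\sqrt nN)^{12}$, so the middle expression decreases in $s\ge3$. Summing standard deviations over $S$ and the kept multi-indices proves the lemma. ∎

### S3.3 Proof of Theorem 4(i)

Apply Theorem 1 with $w=w^{s,R}$, and apply Lemma S1 to every resulting term. For $i\in\{a,b\}$ and $s\le R$, we obtain an estimator of $M_s=\mathbb E_B\delta_i^s$ with
$$
\text{bias }\ \tilde O(K^{-\sigma}+1/N),\qquad\text{variance }\ \tilde O((1+\omega)k/N).\tag{S6}
$$
Use the case $s=1$ in (S4), with $K=\rho^{-1/\sigma}$. The inequalities $\rho\ge\rho_2$ and $\rho\ge\rho_3$ are equivalent to
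$$
K^{1/2}\le nN^2\rho^2,\qquad K^{2/3}\le nN^3\rho^2.
$$
So $K$ is admissible in Lemma S1, and $(1+\omega)/N\lesssim\rho^2$. Since $\sum_B\mu(B)^2\lesssim1/k$, the resulting estimator of $\mathcal Q$ has bias $\tilde O(\rho)$ and variance $\tilde O(\rho^2)$. ∎

### S3.4 Proof of Theorem 2 for known $\mu$

By (6), we may take $K=N^\chi$ with
$$
1/(2\sigma)<\chi<\min\{2+2\nu,\ 3+3\nu/2\}.
$$
Then $K^{-\sigma}\le N^{-1/2-c}$ and $\omega\le N^{-c}$. We treat the three parts of (5) in turn.

*The terms $\mathcal N_i$.* Each diagram has an edge away from the root. By Lemma S1, their total contribution has bias $\tilde O(K^{-\sigma})$ and variance $\tilde O(\omega/N)$. The error is $o_P(N^{-1/2})$.

*The powers $s>m$.* The oscillation of $\delta_i$ on $B$ is $O(k^{-\sigma})$. By the choice of $\eta$, this gives $\mathbb E_B(\delta_i-M_1)^s=O(N^{-1/2-c})$. Therefore, with $M_0=1$,
$$
M_s=-\sum_{u=0}^{s-1}\binom suM_u(-M_1)^{s-u}+O(N^{-1/2-c}).
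$$
Since $s\ge2$, each summand is a product of at least two moments of positive order. Estimate its factors as in (S6), from disjoint groups of auxiliary samples.

Each factor has mean $O(\epsilon)$ and variance $\tilde O(k/N)$. The product therefore has bias $\tilde O(N^{-1/2-c})$ and variance $\tilde O\big((k/N)(\epsilon^2+k/N)\big)$. After averaging over cubes, the error is again $o_P(N^{-1/2})$.

*The linear term.* For target $i$, use
$$
\frac1{N''}\sum w^{1,m}_{ij}\{Y-\psi(t_i-t_j)\}.
$$
The sum runs over main-sample comparisons of $i$ with an opponent $j$ at a context in $\Omega$. The values of $t$ and $w$ are those of the cube containing that context.

This statistic is unbiased for $\sum_{B\subset\Omega}\mu(B)\,\mathbb E_B\operatorname{avg}_jw^{1,m}_{ij}r_{ij}$. The statistics for $a$ and $b$ are independent compound Poisson variables with jumps of size $O(1/N)$. By (2) and Proposition 1, their variances sum to $(1+o(1))V_m\asymp1/N$. Their difference is thus asymptotically normal.

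Together with (S4) and (5), this proves the limit law. Consistency of $\hat V_m$ follows from Section S3.1 and Proposition 1.

### S3.5 Unknown context distribution

A positive level in a kept multi-index satisfies $k_\ell\le\sqrt K$, because the top level occurs twice. The estimator therefore uses $\mu$ only through the masses of one dyadic partition $\mathcal B$, which has at most $\max(k,\sqrt K)\le nN^{1-c}$ cubes. Let $\Lambda\asymp nN$ be the expected total number of comparisons. Each cube of $\mathcal B$ contains at least order $N^c$ comparisons in expectation.

Set aside a fraction $1/\log N$ of the data, and let $\hat\mu(B)$, $B\in\mathcal B$, be its empirical masses. By Chernoff's bound, $\hat\mu(B)/\mu(B)=1+O(N^{-c/3})$ for all $B$, with probability tending to one. Put
$$
\tilde\mu=\sum_{B\in\mathcal B}\hat\mu(B)\,\mu_B .
$$
The value of $\mathcal Q$ under $\tilde\mu$ is an empirical mean of bounded variables with expectation $\mathcal Q$. It differs from $\mathcal Q$ by $O_P(\sqrt{\log N/(nN)})=o_P(N^{-1/2})$.

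In each $B\in\mathcal B$, draw a Poisson variable with mean $(1-2/\log N)\hat\mu(B)\Lambda$. Retain that many of the remaining comparisons in $B$, chosen at random. By Chernoff's bound, enough are available in every cube with probability tending to one.

Up to this event, the retained data follow our model with context law $\tilde\mu$ and intensity $N(1-2/\log N)$. The required masses of $\tilde\mu$ are known, and $V_m$ changes by a factor $1+o(1)$. Section S3.4 now applies. ∎

## S4 Proof of Theorem 3

Here $\Gamma_m$ and $V_m$ are evaluated at $\theta^\circ$. Since $m\sigma<1/2$, there is $\eta>0$ such that $k\asymp N^{1+\eta}$ and $\epsilon=N^{-\eta}k^{-\sigma}$ satisfy $\epsilon^m\sqrt N\to\infty$. Partition $[0,1]^d$ into $k$ dyadic cubes. On each cube $B$, put
$$
\phi_B(x)=\min\{1,\ k^{1/d}\log N\cdot\operatorname{dist}(x,\partial B)\}.
$$
This equals one outside a fraction $O(1/\log N)$ of $B$.

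For $i\in\{a,b\}$, define $\alpha_i(x)=\pm\Gamma_m(i;\theta^\circ(x))^{-1}\mathbf e_1/(NV_m)$, with the plus sign for $a$. These vectors are bounded and equicontinuous in $x$. They satisfy
$$
\int_\Omega(\alpha_{a1}-\alpha_{b1})\,d\mu=1,\qquad N\sum_{i\in\{a,b\}}\int_\Omega\alpha_i^\top\Gamma_m\alpha_i\,d\mu=1/V_m.\tag{S7}
$$

*A family of priors.* Let $\zeta$ be uniform on $\{1,\dots,m\}$. The map $z\mapsto(\mathbb Ez_\zeta^s)_{s\le m}$ has an invertible, Vandermonde-type Jacobian at $z=(1,\dots,m)$.

Fix $M$ and let $|h|\le M\sqrt{V_m}$, so that $h\epsilon^{-m}\to0$. Write $x_B$ for the center of $B$. The inverse function theorem gives variables $y_{iB}(\zeta,h)$ with
$$
\mathbb Ey_{iB}^s=\mathbb E(\epsilon\zeta)^s+h\,s!\,\alpha_{is}(x_B)\quad(s\le m),\qquad|y_{iB}|\le C\epsilon,\qquad|\partial_hy_{iB}|\le C\epsilon^{1-m}.
$$
For a smooth $f$, the remainder after the Taylor polynomial of degree $m$ has derivative $O(\epsilon^m\|f^{(m+1)}\|_\infty)$ at $y_{iB}$. Hence
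$$
\partial_h\mathbb Ef(y_{iB})=\sum_{s=1}^m\alpha_{is}(x_B)f^{(s)}(0)+O(\epsilon\|f^{(m+1)}\|_\infty).\tag{S8}
$$

The prior $\Pi_h$ adds $y_{iB}\phi_B$ to $\theta_i^\circ$, for $i\in\{a,b\}$ and $B\subset\Omega$, with independent copies of $\zeta$. The perturbations have Hölder seminorm $O(\epsilon k^\sigma\log N)=o(1)$, so $\Pi_h$ is supported on $\mathcal U(\theta^\circ)$. The prior variance of $\mathcal Q$ is $O(\epsilon^2/k)$. By (S7), uniformly in $h$,
$$
\mathcal Q=\mathcal Q(\theta^\circ)+h+o_P(N^{-1/2}).\tag{S9}
$$

*Information about $h$.* Condition on all pairs and contexts, whose law does not depend on $h$. Under the mixture, outcomes in different cubes are independent.

Suppose a cube contains $e$ comparisons that involve a target. Each outcome vector of these comparisons has probability at least $C^{-e}$. By (S8), the derivative of this probability in $h$ is at most $C^e$. The cube thus carries Fisher information at most $C^e$ for a larger $C$, and none if $e=0$.

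The count $e$ is Poisson with mean $O(N/k)$. Cubes with $e\ge2$ therefore contribute $O(N^2/k)=o(N)$ in expectation. The same bound $o(N)$ holds for cubes whose single relevant comparison is between $a$ and $b$, or has $\phi_B(X)<1$.

Every other contributing cube has one comparison of a target $i$ with an opponent $j$. By (S8), its information is
$$
\frac{\{\sum_s\alpha_{is}(X)\psi^{(s)}(\gamma)\}^2}{\psi'(\gamma)}+o(1),\qquad\gamma=\theta_i^\circ(X)-\theta_j^\circ(X).
$$
By (S7), the total expected information is at most $(1+o(1))/V_m$, uniformly in $h$.

*Conclusion.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the average Fisher information plus the information of the prior. Give $h$ the squared-cosine prior on $[-M\sqrt{V_m},M\sqrt{V_m}]$, whose information is $\pi^2/(M^2V_m)$. Every estimator of $h$ then has Bayes risk at least $V_m/\{1+\pi^2/M^2+o(1)\}$.

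Apply this to $\tilde{\mathcal Q}-\mathcal Q(\theta^\circ)$, clipped to that interval. Clipping does not increase the squared error and makes it at most $4M^2V_m$. By (S9),
$$
\sup_{\theta\in\mathcal U(\theta^\circ)}\mathbb E_\theta\min\{(\tilde{\mathcal Q}-\mathcal Q)^2/V_m,\ 4M^2\}\ge\frac1{1+\pi^2/M^2}-o(1).
$$
Letting $M\to\infty$ completes the proof. ∎

## S5 Proof of Theorem 4(ii)

### S5.1 Noise that a single comparison cannot detect

**Lemma S2.** For every $R\ge3$, there are a finitely supported variable $\zeta$ and functions $z(\zeta,h)$, smooth in $h$ near zero, with $\mathbb Ez(\zeta,0)=0$ and the following property. Put
$$
g(t,v,\zeta)=t+h\,z(\zeta,h),\qquad h=ve^{-t/2}.
$$
Then, as $v\downarrow0$, uniformly for bounded $t,t'$, and with $\zeta'$ an independent copy of $\zeta$,
$$
\mathbb Eg(t,v,\zeta)=t-\tfrac12v^2e^{-t}+O(v^4),\tag{S10}
$$
$$
\mathbb E\psi\big(g(t,v,\zeta)-g(t',v,\zeta')\big)=\psi(t-t')+O(v^{R+1}).\tag{S11}
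$$

*Proof.* Let $G$ be a gamma variable with unit scale and shape $h^{-2}=e^t/v^2$. Put $U_h=\log(h^2G)$, so that $t+U_h=\log(v^2G)$. Define $G'$ independently from $t'$. The ratio $G/(G+G')$ is beta distributed, and so
$$
\mathbb E\psi\big(\log(v^2G)-\log(v^2G')\big)=\mathbb E\frac G{G+G'}=\frac{e^t}{e^t+e^{t'}}=\psi(t-t').
$$

It remains to replace $U_h$ by a bounded variable. Let $\mathrm D$ be the digamma function. The first cumulant of $U_h/h$ is $h^{-1}\{\mathrm D(h^{-2})+2\log h\}=-h/2+O(h^3)$. For $s\ge2$, the $s$th cumulant is $h^{-s}\mathrm D^{(s-1)}(h^{-2})$.

By Stirling's series, these cumulants have asymptotic expansions in nonnegative powers of $h$. Their limits are the cumulants of $\mathrm N(0,1)$. Thus $\mathbb E(U_h/h)^s=b_s(h)+O(h^{R+1})$, where $b_s$ is a polynomial and $b_s(0)$ is the $s$th Gaussian moment.

Let $z(\zeta,0)$ follow the $R$-point Gauss–Hermite rule, which matches the first $R$ Gaussian moments. Keep its probabilities fixed. The map from its nodes to its first $R$ moments has an invertible, Vandermonde-type Jacobian. Hence there are smooth nodes $z(\zeta,h)$ with moments $b_1(h),\dots,b_R(h)$.

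The first moment gives (S10). The first $R$ moments of $hz$ and $U_h$ agree up to $O(h^{R+1})$, and both have $(R+1)$st absolute moment $O(h^{R+1})$. All derivatives of $\psi$ are bounded, so Taylor's formula gives (S11). ∎

### S5.2 The priors

If $\rho=N^{-1/2}$, the claim follows from Theorem 3 with $m=1$. Otherwise $\rho=\rho_s$ for some $s\in\{2,3\}$. Partition $[0,1]^d$ into $k$ dyadic cubes, with $k^{-s\sigma}\asymp\rho_s$. Put $\epsilon=c_0k^{-\sigma}$ for a small constant $c_0$, and put $\kappa=N/k$.

- If $s=2$, then $k\asymp nN^2\rho_2^2\ge nN$.
- If $s=3$, then $\rho_3\ge\rho_2$, which is equivalent to $n\ge N^{1+12\sigma}$. Since $k^2\asymp nN^3\rho_3^2$, we get $\sqrt nN\lesssim k\lesssim nN$.

In both cases $\kappa\to0$. Fix $R$ in Lemma S2 so large that $\epsilon^{R+1}\le\epsilon^3\sqrt\kappa$.

By hypothesis and Assumption 1, there is a dyadic cube $\Omega'\subset\Omega$, of size bounded below, on which $\theta_a^\circ-\theta_b^\circ$ has constant sign and is bounded away from zero. On each $B\subset\Omega'$, let $\phi_B(x)=k^{1/d}\operatorname{dist}(x,\partial B)$. For every item $i$, set
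$$
\theta_i(x)=g\big(\theta_i^\circ(x)+\mathbb I(i=a)\,Z_B\,\epsilon\phi_B(x),\ \ W_B\,\epsilon\phi_B(x),\ \ \zeta_{iB}\big).
$$
Elsewhere the scores are unchanged. The variables $\zeta_{iB}$ and the pairs $(Z_B,W_B)$ are all independent. We compare two priors.

- If $s=2$, we compare $(Z_B,W_B)=(0,0)$ with $(Z_B,W_B)=(0,1)$.
- If $s=3$, then $W_B$ is uniform on $\{0,1\}$, and we compare $Z_B=2W_B-1$ with $Z_B=1-2W_B$.

The difference $\theta_i-\theta_i^\circ$ is a smooth function of $(\theta_i^\circ,\epsilon\phi_B)$ that vanishes when $\epsilon\phi_B=0$. It is therefore $O(\epsilon)$, with Hölder seminorm $O(c_0)$. For small $c_0$, all priors are supported on $\mathcal U(\theta^\circ)$.

By (S10), the two prior means of $\theta_a(x)-\theta_b(x)$ differ on $B$ by
$$
\tfrac12\epsilon^2\phi_B^2\big(e^{-\theta_b^\circ}-e^{-\theta_a^\circ}\big)+O(\epsilon^4)\quad(s=2),\qquad\quad\tfrac12\epsilon^3\phi_B^3e^{-\theta_a^\circ}+O(\epsilon^4)\quad(s=3).
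$$
The prior means of $\mathcal Q$ thus differ by order $\epsilon^s\asymp\rho$. Its prior standard deviations are $O(\epsilon/\sqrt k)=o(\rho)$.

### S5.3 The two mixtures are close

Write $\mathsf H^2(F,F')=\sum(\sqrt F-\sqrt{F'})^2$. This is subadditive over products, and
$$
\mathsf H^2(F,F')\le\sum\frac{(F-F')^2}{F+F'}\le2\,\mathsf H^2(F,F').
$$
We condition on all pairs and contexts, bound the conditional distance, and then average. Outcomes in different cubes are conditionally independent.

*Component sizes.* The comparisons in a cube $B$ form a multigraph on the items. Let $e_i$ be the number of comparisons in the component of item $i$. Explore this component one vertex at a time. Each step reveals a Poisson number of new edges with mean at most $C\kappa$. If $e_i\ge u$, at least $u$ edges appear within the first $u$ steps. Hence $\mathbb P(e_i\ge u)\le(Cu\kappa)^u/u!\le(3C\kappa)^u$. For any constant $A$, it follows that
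$$
\mathbb E\big[A^{e_i}\,\mathbb I(e_i\ge u)\big]\lesssim\kappa^u,\qquad u=1,2.\tag{S12}
$$

*One component.* Given $(Z_B,W_B)=(z,w)$, outcomes in different components are independent. Let $F_{z,w}$ be the outcome law of a component with $e$ comparisons.

Each of its probabilities has the form $f(z\epsilon,w\epsilon)$, where $f\ge C^{-e}$ and the derivatives of $f$ up to order three are at most $C^e$. Moreover $\partial_2f(\cdot,0)=0$, because $\mathbb Ez(\zeta,0)=0$. Put $\tau_e=1$ for $e\ge2$, $\tau_1=\sqrt\kappa$ and $\tau_0=0$. Taylor's formula, together with (S11) when $e=1$, gives
$$
\begin{aligned}
|F_{z,1}-F_{z,0}|&\le C^e\epsilon^2\tau_e,\\
|F_{1,0}-F_{-1,0}|&\le C^e\epsilon\,\mathbb I(e\ge1),\\
|F_{1,1}-F_{-1,1}-F_{1,0}+F_{-1,0}|&\le C^e\epsilon^3\tau_e.
\end{aligned}\tag{S13}
$$
By (S12), $\mathbb E[A^{e_i}\tau_{e_i}^2]\lesssim\kappa^2$.

*The case $s=2$.* Use the first line of (S13), and sum over components and cubes. The two mixtures satisfy
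$$
\mathsf H^2\lesssim k\cdot n\kappa^2\epsilon^4=nN^2\epsilon^4/k\asymp c_0^4 .
$$

*The case $s=3$.* Let $F_{z,w}$ now refer to the component of $a$. Let $F'_w$ be the joint law of all other components in $B$, which does not depend on $z$. The two laws in $B$ are
$$
\tfrac12\big(F_{1,1}\otimes F'_1+F_{-1,0}\otimes F'_0\big)\quad\text{and}\quad\tfrac12\big(F_{-1,1}\otimes F'_1+F_{1,0}\otimes F'_0\big).
$$
Their sum is at least $C^{-e_a}(F_0'+F_1')$. Twice their difference equals
$$
(F_{1,1}-F_{-1,1}-F_{1,0}+F_{-1,0})\otimes F_1'+(F_{1,0}-F_{-1,0})\otimes(F_1'-F_0').
$$
By (S13), their squared Hellinger distance is at most
$$
C^{e_a}\big\{\epsilon^6\tau_{e_a}^2+\epsilon^2\,\mathbb I(e_a\ge1)\,\mathsf H^2(F_0',F_1')\big\}.
$$
Given the component of $a$, the remaining comparisons form a Poisson multigraph on the remaining items. As in the case $s=2$, the conditional mean of $\mathsf H^2(F_0',F_1')$ is $O(n\kappa^2\epsilon^4)$. Summing over cubes, and using (S12) and $n\kappa\gtrsim1$, gives
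$$
\mathsf H^2\lesssim k\epsilon^6(\kappa^2+n\kappa^3)\lesssim nN^3\epsilon^6/k^2\asymp c_0^6 .
$$

*Conclusion.* In either case, a small $c_0$ makes the total variation distance between the mixtures at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of them.

Consider the test that selects the prior whose mean of $\mathcal Q$ is closer to $\tilde{\mathcal Q}$. These means are separated by order $\rho$, and $\mathcal Q$ is within $o_P(\rho)$ of its prior mean. Hence $|\tilde{\mathcal Q}-\mathcal Q|\ge c\rho$ with probability at least $1/4-o(1)$ under one of the priors. ∎

## S6 Proof of Corollary 1

Let $p=1$. By Chernoff's bound and a union bound over pairs, two statements hold with probability tending to one:

- Independent Poisson counts with mean $L-L^{2/3}$ are all at most $L$.
- Independent Poisson counts with mean $L+L^{2/3}$ are all at least $L$.

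By discarding comparisons, the fixed design can therefore simulate the first Poisson design, and the second Poisson design can simulate the fixed design. Both have $N=(1+o(1))nL$. The upper and lower bounds transfer, because they concern probabilities and bounded losses. Since $\nu=1/(1+\xi)<2$, condition (6) becomes $d/\beta<4+4/(1+\xi)$.

For $L=1$ and $p\to0$, start from Poisson counts with mean $-\log(1-p)=(1+o(1))p$, and keep one comparison from each compared pair. This produces the Erdős–Rényi design exactly, so the lower bounds transfer. ∎
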